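\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\begin{center}
\large
Best accuracy of finite-dimensional models\\ in an anti-tumor therapy problem \par \bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The optimal drug supply for a reaction-diffusion tumor model is approximated by replacing the diffusion operator with a constant $n\times n$ matrix. The tumor is assumed to have a smooth sharp margin in a smooth medium, and the response to the drug to be smooth with nonzero initial slope. It is proved that the error in the optimal control is at least $\exp(-Cn^{3/4})$ for every choice of the matrix, the initial vector and the nonnegative quadratic form that measures the tumor. For a convex response, models with error at most $\exp(-cn^{3/4})$ are constructed, so the exponent $3/4$ is exact. No Galerkin method reaches this rate. If the tumor density jumps at the margin, the Galerkin error is at least $\exp(-\pi\sqrt{6n})$ up to a power of $n$, and for a convex response an explicit trial space attains this bound.
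\end{abstract}

\section{Introduction}

Drug schedules in cancer therapy are optimized both for ODE models \cite{Schattler} and for models with diffusion \cite{Colli, Lassounon}. Kovtanyuk, Kuttler, Koshel and Chebotarev \cite{KKKC} consider a diffusion equation whose growth rate depends on the drug concentration, which must stay between two given levels. They prove that an optimal drug supply exists, justify a penalty method, and compute a control by finite elements. The error due to the spatial discretization is not estimated there. Such a discretization is itself an ODE model, and one may ask how many ODEs are really needed to reproduce the optimal therapy.

In related approximation problems, the typical error with $n$ terms is $\exp(-c\sqrt n)$. Examples are rational approximation near a singularity \cite{Newman, Ganelius, TNW}, optimal quadrature \cite{Andersson}, and approximation by exponential sums \cite{BH}; see also \cite{BM}. Upper bounds of the same type are known for Gramians of parabolic systems \cite{GK}. Reduced models of evolution equations are built from rational Krylov spaces in \cite{DKZ}, and systems with a quadratic output are reduced in \cite{BGP}. These works do not give lower bounds for the error in an optimal control.

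The present paper finds the best possible rate for the problem of \cite{KKKC}. Let $E_n$ be the infimum of the $L^2$ error in the optimal control over all replacements of the diffusion equation by a linear system of order $n$ with a constant matrix. Let $E_n^{\rm sym}$ be the infimum over symmetric systems, which include all Galerkin discretizations. Suppose that the initial density behaves like the power $\kappa\ge0$ of the distance to a smooth tumor margin, and that the diffusion coefficient is smooth near the tumor. Suppose also that the growth rate is a smooth convex function of the concentration with nonzero slope at zero. Then, for large $n$,
\[
e^{-Cn^{3/4}}\le E_n\le e^{-cn^{3/4}},\qquad
\ln E_n^{\rm sym}=-\pi\sqrt{(6+2\kappa)n}+O(\ln n).
\]
The lower bounds do not need convexity. They hold for each fixed tumor of this kind, even if the model is designed with full knowledge of the solution.

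The estimate for $E_n^{\rm sym}$ adapts the classical arguments of Newman, Ganelius and Andersson, once the control problem has been reduced to an approximation problem. The main result is the estimate for $E_n$. It concerns approximation by sums of squares of exponential sums, for which the exponent $3/4$ appears to be new. In particular, non-symmetric models are asymptotically better than all symmetric ones, although the diffusion operator is self-adjoint.

\section{Formalization of the approximation problem}

Let $\Omega$ be a bounded Lipschitz domain, $H=L^2(\Omega)$ with norm $\|\cdot\|$, $V=H^1_0(\Omega)$, and $U=L^2(0,T)$. Let $A$ be the self-adjoint operator in $H$ generated by the form $(k\nabla y,\nabla v)$ on $V$. In the model of \cite{KKKC}, the tumor density $y$, the drug concentration $s$ and the drug supply $u\in U$ are related by
\begin{equation}\label{state}
y'+Ay=d(s)y,\;\; y(0)=y_0;\qquad s'+M_0s=u,\;\; s(0)=0.
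\end{equation}
We write $s=B(u)$ and note that $|s(t)|\le\sqrt t\,\|u\|_U$. Fix $M_0,\lambda>0$, $0<t_0<T$ and $0<s_-\le s_+$. Denote by $U_{ad}$ the set of controls for which $s\le s_+$ on $[0,T]$ and $s\ge s_-$ on $[t_0,T]$.
\medskip

{\bf Problem ($P$)} Minimize $\frac12\int_0^T\|y\|^2dt+\frac\lambda2\|u\|_U^2$ over $u\in U_{ad}$.
\medskip

The following conditions are imposed on the data.
\medskip

\noindent $(i)$\; $0<k_0\le k(x)\le k_1$,\; $y_0\in H$.
\medskip

\noindent $(ii)$\; $d\in C^1(\mathbb R)$, $d'$ is locally Lipschitz, and $d'(0)\ne0$.
\medskip

\noindent $(iii)$\; There are $\kappa\ge0$ and $\theta,g\in C^\infty(\overline\Omega)$ such that $y_0=g\theta^\kappa$ in the nonempty set $D=\{\theta>0\}$ and $y_0=0$ outside $D$. Moreover, $\overline D\subset\Omega$, $\nabla\theta\neq0$ on $\partial D$, $g\not\equiv0$ on $\partial D$, and $k$ is $C^\infty$ near $\overline D$.
\medskip

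The case $\kappa=0$ corresponds to a jump of the density. We put
\[
\gamma=\kappa+\tfrac12,\qquad \alpha=\gamma+\tfrac52=\kappa+3 .
\]

A \emph{model of order $n$} consists of matrices $K,G\in\mathbb C^{n\times n}$ and a vector $\xi_0\in\mathbb C^n$. It replaces the equation for $y$ by
\[
\xi'+K\xi=d(s)\xi,\qquad \xi(0)=\xi_0,
\]
and $\|y\|^2$ by $|G\xi|^2$, leaving the rest of problem ($P$) unchanged. The model is \emph{symmetric} if $K=K^*$ and $G=I$. A Galerkin method with an $n$-dimensional trial space, written in an $H$-orthonormal basis, is a symmetric model. Petrov--Galerkin methods give models that need not be symmetric.

Since $s$ does not depend on $x$, we have $y(t)=e^{z(t)}e^{-tA}y_0$ and $\xi(t)=e^{z(t)}e^{-tK}\xi_0$, where $z(t)=\int_0^td(s(\tau))\,d\tau$. Thus the exact and the approximate problems are cases of the following one, in which $v\ge0$ is continuous.
\medskip

{\bf Problem ($P_v$)}
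\[
J_v(u)=\frac12\int_0^Tv\,e^{2z}dt+\frac\lambda2\|u\|_U^2\to\inf,\qquad u\in U_{ad}.
\]

The corresponding weights $v$ are
\[
w(t)=\|e^{-tA}y_0\|^2=\int e^{-\mu t}d\rho(\mu),\qquad w_n(t)=|Ge^{-tK}\xi_0|^2 .
\]
Here $\rho$ is the spectral measure of $y_0$ for the operator $\cA=2A$, whose spectrum is discrete and positive. Problem ($P_v$) is solvable. Indeed, $J_v$ is coercive, $B\colon U\to C[0,T]$ is compact, and the closed convex set $U_{ad}$ contains the control with $s=s_-\min\{t/t_0,1\}$.

Fix a solution $\widehat u$ of problem ($P$). Let $E_n$ be the infimum of $\|u-\widehat u\|_U$ over all models of order $n$ and all solutions $u$ of ($P_{w_n}$). Define $E_n^{\rm sym}$ in the same way for symmetric models. Both sequences are nonincreasing. Below, $C$ and $c$ denote positive constants that depend only on the data and on $\widehat u$.

\section{Reduction to approximation of the weight}

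For $h\in H^1(0,T)$ with $h(0)=0$ we have $B(h'+M_0h)=h$, and the derivative of $J_v$ at $u$ in the direction $h'+M_0h$ equals
\begin{equation}\label{der}
\int_0^Tv\,\psi_{u,h}\,dt+\lambda(u,h'+M_0h)_U,\qquad
\psi_{u,h}(t)=e^{2z(t)}\int_0^td'(s)h\,d\tau .
\end{equation}
Choose $t_1\in(0,t_0)$ so that $|s|<s_+$ and $|d'(s)|\ge|d'(0)|/2$ on $[0,t_1]$ whenever $\|u-\widehat u\|_U\le1$. Put
\[
\|f\|_*=\sup\Big\{\Big|\int_0^{t_1}f\varphi\,dt\Big|:\ \varphi\in H^2_0(0,t_1),\ \|\varphi''\|_{L^2}\le1\Big\}.
\]
For real $f$, real and complex test functions give the same value.

\begin{lemma}\label{Linv}
Under conditions (i),\,(ii), every solution $u$ of ($P_v$) satisfies
$\|u-\widehat u\|_U\ge\min\{1,\,c\|w-v\|_*\}$.
\end{lemma}
\begin{proof}
Assume $\|u-\widehat u\|_U\le1$. For a real test function $\varphi$ with $\|\varphi''\|_{L^2}\le1$, set
\[
h=\frac{(e^{-2z}\varphi)'}{d'(s)}=\frac{e^{-2z}(\varphi'-2d(s)\varphi)}{d'(s)}\quad\text{on }(0,t_1),
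\]
and extend $h$ and $\varphi$ by zero. Then $h\in H^1_0(0,t_1)$, $\|h\|_{H^1}\le C$ and $\psi_{u,h}=\varphi$. By $(ii)$, $|\psi_{\widehat u,h}-\varphi|\le C\|u-\widehat u\|_U$ on $[0,T]$. No constraint is active on $[0,t_1]$, so the derivative \eqref{der} vanishes both for $(v,u)$ and for $(w,\widehat u)$. Subtraction gives
\[
\int_0^{t_1}(w-v)\varphi\,dt=\int_0^Tw(\varphi-\psi_{\widehat u,h})\,dt+\lambda(u-\widehat u,h'+M_0h)_U .
\]
The modulus of the right-hand side is at most $C\|u-\widehat u\|_U$.
\end{proof}

The penalty terms of \cite{KKKC} do not change under the variations used in this proof. Hence Lemma \ref{Linv}, and with it both lower bounds below, also holds for every stationary point of the penalized model, uniformly in the penalty parameter.

\begin{lemma}\label{Ldir}
Under conditions (i),\,(ii) with convex $d$, problem ($P_v$) has a unique solution $u$. If $R\in C^2[0,T]$ and $R''=w-v$, then
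\[
\|u-\widehat u\|_U\le C\big(\|R\|_{L^2(0,T)}+|R(T)|+|R'(T)|\big).
\]
In particular, $\|u-\widehat u\|_U\le C\max_{[0,T]}|w-v|$.
\end{lemma}
\begin{proof}
For each $t$, the quantities $z(t)$ and $e^{2z(t)}$ are convex in $u$. So $J_v$ is strongly convex with modulus $\lambda$. Put $h=B(u-\widehat u)$ and $\psi=\psi_{\widehat u,h}$. The variational inequalities for $u$ and $\widehat u$ give
\begin{align*}
\lambda\|u-\widehat u\|_U^2&\le(J_v'(u)-J_v'(\widehat u),u-\widehat u)_U\\
&\le(J_w'(\widehat u)-J_v'(\widehat u),u-\widehat u)_U=\int_0^TR''\psi\,dt .
\end{align*}
Here $\psi(0)=\psi'(0)=0$ and $\|\psi\|_{H^2}\le C\|u-\widehat u\|_U$. It remains to integrate by parts twice.
\end{proof}

Next, we show that a sharp margin puts spectral mass near every high frequency.

\begin{lemma}\label{Lspec}
Under conditions (i),\,(iii),
\begin{align}
\rho([\mu,\infty))&\le C\mu^{-\gamma},&&\mu>0;\label{tail}\\
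\rho([\mu-\delta\mu,\mu+\delta\mu])&\ge c\,\delta^2\mu^{-\gamma},&&0<\delta\le1,\ \ \mu\ge C\delta^{-4}.\label{mass}
\end{align}
\end{lemma}
\begin{proof}
It suffices to take $\mu=r^2$ with $r\ge1$. Fix an integer $m>\gamma$ and put $\Theta=\cA^m(\cA+r^2)^{-m}$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The function $y^r=\chi(r\theta)y_0$ belongs to $C_0^\infty(D)$, vanishes for $\theta<1/(2r)$, and its derivatives of order $j$ are $O(\theta^{\kappa-j})$. Hence $\|y_0-y^r\|\le Cr^{-\gamma}$, $\|\cA^my^r\|\le Cr^{2m-\gamma}$, and
\begin{equation}\label{Theta}
\|\Theta y_0\|\le\|y_0-y^r\|+r^{-2m}\|\cA^my^r\|\le Cr^{-\gamma}.
\end{equation}
Since $\rho([r^2,\infty))\le4^m\|\Theta y_0\|^2$, this proves \eqref{tail}.

Take $x_0\in\partial D$ with $g(x_0)\ne0$. Near $x_0$, let $\tau$ be the signed distance to $\partial D$ in the metric $(2k)^{-1}|dx|^2$, positive in $D$. It is smooth, $2k|\nabla\tau|^2=1$, and $y_0=g_1\tau^\kappa$ for $\tau>0$, where $g_1$ is smooth and has constant sign. Choose a cutoff $\chi_1\ge0$ in this neighborhood with $\chi_1(x_0)=1$, and $\chi_2\in C_0^\infty(-1,1)$ with $\chi_2(0)=1$. For $1\le h\le r$ put $a_0=\chi_1\,\chi_2(h\tau)$.

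Call $a$ an amplitude if $\operatorname{supp}a\subset\operatorname{supp}a_0$ and its derivatives of each order $j\ge0$ are $O(h^j)$, uniformly in $r,h$. Differentiation shows that
\[
(\cA-r^2)(ae^{\ii r\tau})=rh\,\widetilde a\,e^{\ii r\tau}
\]
with another amplitude $\widetilde a$. Therefore $\psi=r^{-2m}(\cA+r^2)^m(a_0e^{\ii r\tau})$ satisfies
\[
\|\psi\|\le Ch^{-1/2},\quad \|(\cA-r^2)\psi\|\le Crh^{1/2},\quad
\Theta\psi=\Big(a_0+\frac hra_1\Big)e^{\ii r\tau},
\]
where $a_1$ is an amplitude. Integrating first over the level sets of $\tau$, we obtain
\[
\int_\Omega y_0\,\Theta\psi\,dx=h^{-1-\kappa}\int_0^\infty\sigma^\kappa b(\sigma)e^{\ii\sigma r/h}d\sigma .
\]
The functions $b$ form a bounded set in $C_0^\infty(\mathbb R)$, and $|b(0)|\ge c$ for small $h/r$. By the endpoint expansion of Fourier integrals \cite[\S2.8]{Erdelyi}, the last integral equals $\Gamma(\kappa+1)b(0)(\ii h/r)^{\kappa+1}+O((h/r)^{\kappa+2})$. Thus $|(\Theta y_0,\psi)|\ge cr^{-\gamma-1/2}$ for small $h/r$.

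Let $\Pi$ be the spectral projector of $\cA$ on the interval in \eqref{mass}. Then $\|(I-\Pi)\psi\|\le C h^{1/2}/(\delta r)$, and \eqref{Theta} gives
\[
cr^{-\gamma-1/2}\le Ch^{-1/2}\|\Pi y_0\|+Cr^{-\gamma-1/2}\delta^{-1}(h/r)^{1/2}.
\]
Take $h=c_1\delta^2r$, with $c_1$ small enough to absorb the last term. The requirement $h\ge1$ holds for $\mu\ge C\delta^{-4}$, and \eqref{mass} follows.
\end{proof}

By an \emph{exponential polynomial with exponents} $\nu_j\in\mathbb C$ we mean a solution of $\prod_j(\partial_t+\nu_j)v=0$. Exponents are always counted with multiplicity. Put $\nu^+=|\re\nu|+\ii\im\nu$ and
\begin{equation}\label{ell}
\ell_\nu(x)=2\ln\Big|\frac{e^x+\overline{\nu^+}}{e^x-\nu^+}\Big|
=\ln\Big(1+\frac{4e^x|\re\nu|}{|e^x-\nu^+|^2}\Big),\qquad x\in\mathbb R .
\end{equation}
The function $\ell_1(x)=2\ln\coth(|x|/2)$ has integral $\pi^2$. Since $\ell_0=0$ and $0\le\ell_\nu(x)\le\ell_1(x-\ln|\nu|)$ for $\nu\neq0$, we always have $\int_{\mathbb R}\ell_\nu\,dx\le\pi^2$. The next lemma is a localized form of the argument of Newman \cite{Newman} and Andersson \cite{Andersson}.

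\begin{lemma}\label{Ltest}
Under conditions (i),\,(iii), there is a constant $C_0$ with the following property. Let at most $M$ exponents $\nu_j$ be given, $M\ge2$. Let $I\subset[C_0\ln M,\infty)$ be a compact interval with $|I|\ge2$, and let $0\le\tau\le e^{-\max I}$. Then there is $\varphi\in H^2(\mathbb R)$, supported in $[\tau,\tau+1/M]$, such that $\|\varphi''\|_{L^2}=1$, $\int v\varphi\,dt=0$ for all exponential polynomials $v$ with exponents $\nu_j$, and
\[
\ln\Big|\int w\varphi\,dt\Big|\ge-\frac1{|I|-1}\int_I\Big(\alpha x+\sum_j\ell_{\nu_j}(x)\Big)dx-C\ln M .
\]
\end{lemma}
\begin{proof}
Remove from $I$ the points within $1/(2M)$ of some $\ln|\nu_j|$. The rest has measure at least $|I|-1$. It therefore contains a point $x$ at which the nonnegative function $\alpha x+\sum\ell_{\nu_j}(x)$ is at most its integral over $I$ divided by $|I|-1$. Put
\[
X=e^x,\quad \delta=\frac1{8M^2},\quad \Delta=\frac1{2M(M+2)},\quad \beta=\frac{\ln(2M)}{\Delta},
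\]
and $p_j=\overline{\nu_j^+}+\beta$. If $C_0$ is large, then $\beta\le\delta X$, and \eqref{mass} applies with $\mu=X$. Define
\[
\Phi(\zeta)=\Big(X\,\frac{1-e^{-(\zeta+X)\Delta}}{\zeta+X}\Big)^2
\prod_j\frac{\zeta-\nu_j}{\zeta+p_j}\big(1-e^{-(\zeta+p_j)\Delta}\big).
\]
This is a product of at most $M+2$ Laplace transforms of finite measures on $[0,\Delta]$. Hence $e^{-\tau\zeta}\Phi(\zeta)\overline{\Phi(\bar\zeta)}$ is the Laplace transform of some $\varphi$ supported in $[\tau,\tau+1/M]$. It vanishes at the $\nu_j$ with their multiplicities, so $\int v\varphi\,dt=0$.

For $\re\zeta\ge0$, each exponential in $\Phi$ has modulus at most $1/(2M)$. For real $\omega$ we have $|\ii\omega-\nu_j|\le|\ii\omega+p_j|$, and so $|\Phi(\ii\omega)|\le C(1+\omega^2/X^2)^{-1}$. By Plancherel's theorem, $\varphi\in H^2(\mathbb R)$ and $\|\varphi''\|_{L^2}\le CX^{5/2}$.

Let $|\mu-X|\le\delta X$. Since $|X-\nu_j^+|\ge X/(4M)$,
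\[
|\mu-\nu_j|\ge\Big(1-\frac1{2M}\Big)|X-\nu_j^+|,\qquad
|\mu+p_j|\le(1+2\delta)\big|X+\overline{\nu_j^+}\big| .
\]
Thus $|\Phi(\mu)|^2\ge c\exp(-\sum\ell_{\nu_j}(x))$, and by \eqref{mass},
\[
\int w\varphi\,dt=\int e^{-\tau\mu}|\Phi(\mu)|^2d\rho(\mu)\ge cM^{-4}X^{-\gamma}\exp\Big(-\sum_j\ell_{\nu_j}(x)\Big).
\]
Division by $\|\varphi''\|_{L^2}$ completes the proof.
\end{proof}

\section{Symmetric models}

Put $L=\pi\sqrt{2n/\alpha}$ and $x_j=L(1-\sqrt{j/n})$. Let $\sigma_j=n^{-1}e^{x_j}$ for $1\le j<n$, let $\sigma_n=0$, and define
\begin{equation}\label{Vn}
V_n=\operatorname{span}\{(\cA+\sigma_j)^{-1}y_0:\ 1\le j\le n\}\subset V .
\end{equation}
This space is obtained by solving $n$ independent elliptic problems. The distribution of the shifts follows \cite{Ganelius, TNW}, and the resolvent is approximated below as in \cite{DKZ}.

\begin{theorem}\label{Tsym}
Under conditions (i)--(iii), for large $n$,
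\[
E_n^{\rm sym}\ge n^{-C}e^{-\pi\sqrt{(6+2\kappa)n}} .
\]
If, in addition, $d$ is convex, then the Galerkin model on the space \eqref{Vn}, started from the $H$-orthogonal projection of $y_0$, has an optimal control $u$ with
$\|u-\widehat u\|_U\le n^{C}e^{-\pi\sqrt{(6+2\kappa)n}}$.
\end{theorem}
\begin{proof}
Note that $\alpha L=\pi\sqrt{(6+2\kappa)n}$. The weight of a symmetric model has at most $n$ exponents. Lemma \ref{Ltest} with $M=n$, $\tau=0$ and $I=[C_0\ln n,C_0\ln n+L]$ gives
\[
\ln\|w-w_n\|_*\ge-\frac{\alpha L^2/2+\pi^2n}{L-1}-C\ln n\ge-\alpha L-C\ln n .
\]
The lower bound now follows from Lemma \ref{Linv}.

Let $\cA_n$ be the Galerkin approximation of $\cA$ on $V_n$, and let $f=\cA^{-1}y_0\in V_n$. Then $\cA_nf$ is the projection of $y_0$ on $V_n$. So $R''=w-w_n$ for
\[
R(t)=(e^{-t\cA}f,f)-(e^{-t\cA_n}f,f).
\]
Extend $(\cdot,\cdot)$ bilinearly to complex functions. The Laplace transform of $R$ at $\ii\omega$ is $(f,q-q_n)$, where $q=(\cA+\ii\omega)^{-1}f$ and $q_n$ is its Galerkin approximation. Consider the symmetric form $a(p,p')=((\cA+\ii\omega)p,p')$ and the norm $\|p\|_\omega^2=((\cA+|\omega|)p,\bar p)$. They satisfy $|a(p,p')|\le\|p\|_\omega\|p'\|_\omega$ and $|a(p,\bar p)|\ge\|p\|_\omega^2/\sqrt2$. Galerkin orthogonality and C\'ea's argument give
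\[
|(f,q-q_n)|=|a(q-q_n,q-q_n)|\le2\|q-p\|_\omega^2,\qquad p\in V_n+\ii V_n .
\]
Choose $p=r(\cA)f$ with
\[
r(\mu)=\frac{1-b(\mu)/b(-\ii\omega)}{\mu+\ii\omega},\qquad b(\mu)=\prod_{j<n}\frac{\mu-\sigma_j}{\mu+\sigma_j}.
\]
This choice is allowed, since $r$ is a linear combination of the fractions $(\mu+\sigma_j)^{-1}$, $j<n$, and $(\cA+\sigma_j)^{-1}f\in V_n$. As $|b(-\ii\omega)|=1$,
\[
\|q-p\|_\omega^2=\int\frac{\mu+|\omega|}{\mu^2+\omega^2}\,\frac{b(\mu)^2}{\mu^2}\,d\rho(\mu).
\]
Plancherel's theorem and Minkowski's inequality yield
\begin{equation}\label{Rb}
\|R\|_{L^2(0,\infty)}\le C\int b(\mu)^2\mu^{-5/2}d\rho(\mu).
\end{equation}

Let $\mu\in\operatorname{supp}\rho$ and $x=\ln(n\mu)\ge\ln n-C$. The even function $\ell^*=\min\{\ell_1,2\ln n\}$ has integral at least $\pi^2-C/n$. As a function of real $j\in[0,n]$, $\ell^*(x-x_j)$ is unimodal. Comparing the sum with an integral, we get
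\[
-\ln b(\mu)^2\ge\sum_{j<n}\ell^*(x-x_j)\ge\frac\alpha{\pi^2}\int_0^L\ell^*(x-x')(L-x')\,dx'-6\ln n .
\]
The integrand is negative for $x'>L$, and its integral over $x'<0$ is at most $CLe^{-x}\le C$. Its integral over $\mathbb R$ is $(L-x)\int\ell^*$. Hence $-\ln b(\mu)^2\ge\alpha(L-x)-C\ln n$ for $x\le L$. Since $|b(\mu)|\le1$, in all cases
\[
b(\mu)^2\le\min\{1,\,n^Ce^{-\alpha L}\mu^\alpha\}.
\]
Summing \eqref{Rb} over dyadic intervals with the help of \eqref{tail}, we obtain $\|R\|_{L^2(0,\infty)}\le n^Ce^{-\alpha L}$.

Finally, $R$ is analytic for $\re t>0$ and is bounded there by $2\|f\|^2$. Its Taylor polynomial of degree $n$ at $T$ therefore differs from $R$ by at most $C2^{-n}$ on $[T/2,3T/2]$. The Markov and Nikol'skii inequalities for this polynomial give
$|R(T)|+|R'(T)|\le Cn^3(\|R\|_{L^2(0,\infty)}+2^{-n})$. Lemma \ref{Ldir} completes the proof.
\end{proof}

\section{Lower bound for arbitrary models}

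If $K$ is diagonalizable, then $w_n=|F|^2$, where
\begin{equation}\label{F}
F(t)=\sum_{j=1}^nf_je^{-a_jt},\qquad f_j\in\mathbb C^n,\quad a_j\in\mathbb C .
\end{equation}
This weight has up to $n^2$ exponents $a_j+\bar a_l$, so Lemma \ref{Ltest} alone gives only $e^{-Cn}$. We show that, on a suitable time scale, most of these exponents can be merged. First, we pass from a finite interval to the half-line, by an argument in the spirit of Tur\'an \cite{Turan}. Put $t_2=t_1/2$.

\begin{lemma}\label{Lhalf}
Let $n$ be large and $\beta=4n^2t_2^{-1}\ln6$. Every sum \eqref{F} has a subsum $F_0$, containing only terms with $\re a_j>-\beta$, such that
\begin{align*}
\|F-F_0\|_{L^2(0,t_2/4)}&\le e^{-n}\|F\|_{L^2(0,t_2)},\\
\|e^{-\beta t}F_0\|_{L^2(0,\infty)}&\le2\|F\|_{L^2(0,t_2)}.
\end{align*}
\end{lemma}
\begin{proof}
Put $\Delta=t_2/(4n^2)$ and $\zeta_j=e^{-a_j\Delta}$, so that $e^{\beta\Delta}=6$. Choose $\varrho\in[2,3]$ at distance at least $1/(4n)$ from all $|\zeta_j|$. Let $F_0$ consist of the terms with $|\zeta_j|<\varrho$. Consider
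\[
g_t(\zeta)=\sum_j\frac{f_je^{-a_jt}}{\zeta-\zeta_j},\qquad p(\zeta)=\prod_j(\zeta-\zeta_j),\qquad
S(t)=\sum_{l=0}^{n-1}|F(t+l\Delta)| .
\]
Near infinity, $g_t=\sum_{l\ge0}F(t+l\Delta)\zeta^{-l-1}$. Hence the polynomial $pg_t$ is the polynomial part of $p\sum_{l=0}^{n-1}F(t+l\Delta)\zeta^{-l-1}$. On the circle $|\zeta|=\varrho$ this gives
\[
|g_t(\zeta)|\le S(t)\prod_j\frac{\varrho+|\zeta_j|}{|\varrho-|\zeta_j||}\le(25n)^nS(t).
\]
On that circle, the Laurent coefficient of $\zeta^{-l-1}$ is $F_0(t+l\Delta)$ for $l\ge0$ and $(F_0-F)(t+l\Delta)$ for $l<0$. Its norm is at most $\varrho^{l+1}(25n)^nS(t)$.

Apply this bound with $t\in(t_2/2,t_2/2+\Delta)$, $l<-n^2$, and then with $t\in(0,\Delta)$, $l\ge n^2$. Summation over $l$ shows that each of the norms $\|F-F_0\|_{L^2(0,t_2/4)}$ and $\|e^{-\beta t}F_0\|_{L^2(t_2/4,\infty)}$ is at most $6n(25n)^n2^{-n^2}\|F\|_{L^2(0,t_2)}$. Both estimates follow for large $n$.
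\end{proof}

\begin{lemma}\label{Lmerge}
Let $\Lambda\ge3$ be an integer and $n=N^4$, where the integer $N$ is sufficiently large. Let $F$ be a sum \eqref{F} of at most $n$ terms, all with $\re a_j>0$. Then there are a number $X$ with $N^3\le\ln X\le2161N^3$ and an exponential polynomial $v$ such that
\[
\big\||F|^2-v\big\|_{L^1(0,\infty)}\le e^{-\Lambda N^3}\|F\|^2_{L^2(0,\infty)} .
\]
Moreover, $v$ has at most $6n^2$ exponents, their real parts are nonnegative, and at most $\Lambda N^4/20$ of them satisfy
\begin{equation}\label{box}
\re\nu\ge Xe^{-2N},\qquad |\nu|\le Xe^{2N}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\|F\|_{L^2(0,\infty)}=1$. Put $q=\Lambda N^2$ and write $r_l=Xe^{lN}$.

\emph{Choice of $X$.} For $\delta>0$, join two indices $j,j'$ if $|\im a_j-\im a_{j'}|\le\delta$, and call the connected components $\delta$-clusters. Let $\Psi(\delta)$ be the sum of $\min\{|S|,q\}$ over all $\delta$-clusters $S$. Merging clusters cannot increase their total contribution. So $\Psi$ is nonincreasing, and $0\le\Psi\le n$.

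Consider the candidates $\ln X=N^3+9Nm$, $1\le m\le240N^2$. Their intervals $[r_{-6},r_3)$ are disjoint. Hence the left-hand sides of the following inequality add up to at most $2n$, and one of the candidates satisfies
\begin{equation}\label{pig}
\#\{j:\ r_{-6}\le\re a_j<r_3\}+\Psi(r_{-6})-\Psi(r_3)\le N^2/120 .
\end{equation}
Fix this $X$. Call the $r_{-6}$-clusters \emph{fine} and the $r_3$-clusters \emph{coarse}. By \eqref{pig}, the fine clusters $S$ in any one coarse cluster satisfy
\begin{equation}\label{coarse}
\sum_S\min\{|S|,q\}\le q+N^2/120<2q .
\end{equation}
Call a fine cluster \emph{large} if $|S|>q$, and let $\omega_S=\im a_j$ for some $j\in S$. A coarse cluster contains at most one large cluster, so the numbers $\omega_S$ of different large clusters are more than $r_3$ apart.

\emph{Contours.} Choose $r\in[r_{-3},2r_{-3}]$ so that the line $\re\zeta=r$ is at distance at least $r_{-3}/(4n)$ from all $a_j$. For each large $S$, choose a disc $O_S$ with center $\ii\omega_S$ and radius $\varrho_S\in[r_{-5},2r_{-5}]$, whose boundary is at distance at least $r_{-5}/(4n)$ from all $a_j$. These discs are disjoint and lie to the left of the line. Since $(n+1)r_{-6}<r_{-5}$, the disc $O_S$ contains every $a_j$ with $j\in S$ and $\re a_j<r_{-6}$. Put
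\[
\cR(\zeta)=\sum_j\frac{f_j}{a_j-\zeta},\qquad b(\zeta)=\prod_j\frac{\zeta-a_j}{\zeta+\bar a_j}.
\]
Let $\re\zeta>0$. Take $\sigma=r_{-3}$ if $\zeta$ lies on the line, and $\sigma=r_{-5}$ if it lies on one of the circles. Then $\re\zeta\le2\sigma$ and $|\zeta-a_j|\ge(\sigma+\re a_j)/(20n)$, so
\[
\Big|\frac{\zeta+\bar a_j}{\zeta-a_j}\Big|^2=1+\frac{4\re\zeta\,\re a_j}{|\zeta-a_j|^2}
\le1+Cn^2\min\Big\{\frac{\sigma}{\re a_j},\frac{\re a_j}{\sigma}\Big\}.
\]
By \eqref{pig}, the minimum exceeds $e^{-N}$ for at most $N^2$ indices. Thus $|b(\zeta)|\ge e^{-N^3}$ at all these points.

The function $\cR$ belongs to the Hardy space of the left half-plane, and $b\cR$ to that of the right half-plane. Both have $L^2$ norm $\sqrt{2\pi}$ on the imaginary axis. Consequently,
\begin{equation}\label{hardy}
\begin{gathered}
\int_{\mathbb R}|\cR(r+\ii\omega)|^2d\omega\le2\pi e^{2N^3},\\
|\cR(\zeta)|\le e^{N^3}|2\re\zeta|^{-1/2}\quad\text{on }\partial O_S .
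\end{gathered}
\end{equation}

\emph{Merging.} Write $F=F_++F_-$, where $F_+$ contains the terms with $\re a_j>r$. The corresponding parts of $\cR(r+\ii\omega)$ are Fourier transforms of functions supported on opposite half-lines. They are orthogonal, and \eqref{hardy} gives $\|e^{rt}F_+\|_{L^2(0,\infty)}\le e^{N^3}$.

For large $S$, the terms with $a_j\in O_S$ form the sum
\[
F_S(t)=-\frac{e^{-\ii\omega_St}}{2\pi\ii}\oint_{\partial O_S}\cR(\zeta)\,e^{(\ii\omega_S-\zeta)t}d\zeta .
\]
Define $\widetilde F_S$ by replacing the exponential under the integral with its Taylor polynomial of degree $q-1$. Then $\widetilde F_S$ has the single exponent $\ii\omega_S$, of multiplicity $q$. The Taylor remainder is at most
\[
\frac{(\varrho_St)^q}{q!}e^{\varrho_St}\le\Big(\frac{4\varrho_S}{r}\Big)^qe^{rt/2}\le(8e^{-2N})^qe^{rt/2}.
\]
By \eqref{hardy}, $\oint_{\partial O_S}|\cR|\,|d\zeta|\le Ce^{N^3}\sqrt{\varrho_S}$. Therefore
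\[
\|e^{-rt}(F_S-\widetilde F_S)\|_{L^2(0,\infty)}\le Ce^{N^3}(8e^{-2N})^q .
\]
With the sum taken over the large clusters, put
\[
\widetilde F_-=F_--\sum_S(F_S-\widetilde F_S),\qquad
v=|F_+|^2+|F_-|^2+2\re\langle F_+,\widetilde F_-\rangle .
\]
The Cauchy--Schwarz inequality gives, for large $N$,
\[
\big\||F|^2-v\big\|_{L^1(0,\infty)}\le Cne^{2N^3}(8e^{-2N})^{\Lambda N^2}\le e^{-\Lambda N^3}.
\]

\emph{Counting.} There are at most $n/q$ large clusters. So $\widetilde F_-$ has at most $2n$ exponents, and $v$ has at most $6n^2$, all with nonnegative real part. The exponents of $|F_-|^2$ have real part at most $2r<r_{-2}$ and violate \eqref{box}. Up to conjugation, each other exponent is $a+\bar a'$, where $a$ is an exponent of $F_+$ and $a'$ is an exponent of $F_+$ or $\widetilde F_-$.

Suppose $a+\bar a'$ satisfies \eqref{box}. Then $r<\re a\le r_2$, which leaves at most $N^2/120$ choices of $a$ by \eqref{pig}. Also $\re a'\le r_2$ and $|\im a'-\im a|\le r_2$, so $a'$ comes from the coarse cluster of $a$. There are at most $N^2/120$ choices of $a'$ with $\re a'\ge r_{-6}$. Any other $a'$ either comes from a fine cluster that is not large, or equals $\ii\omega_S$ with multiplicity $q$. By \eqref{coarse}, this gives fewer than $2q$ choices. The total is at most $2\cdot(N^2/120)\cdot3q=\Lambda N^4/20$.
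\end{proof}

\begin{theorem}\label{Tlow}
Under conditions (i)--(iii), $E_n\ge\exp(-Cn^{3/4})$ for all $n\geq1$.
\end{theorem}
\begin{proof}
By monotonicity, it suffices to consider $n=N^4$ with $N$ large. Put $C_1=2200$ and fix an integer $\Lambda\ge4(\alpha+2)C_1$. In view of Lemma \ref{Linv}, it is enough to prove that every model of order $n$ satisfies
\begin{equation}\label{goal}
\|w-w_n\|_*\ge e^{-\Lambda N^3}.
\end{equation}
The left-hand side is continuous in $K$, so we may assume that $K$ is diagonalizable and $w_n=|F|^2$ with $F$ as in \eqref{F}. We may also assume $\|w-w_n\|_*\le1$. Testing with $t^2(t_1-t)^2$ and using $w_n\ge0$, we then find
\[
\|F(\tau+\cdot)\|_{L^2(0,t_2)}^2\le C\tau^{-2},\qquad \tau=e^{-C_1N^3}.
\]

Apply Lemma \ref{Lhalf} to $F(\tau+\cdot)$, and then Lemma \ref{Lmerge} to $e^{-\beta t}F_0$. With the resulting $X$ and $v$, put $v_1(t)=e^{2\beta(t-\tau)}v(t-\tau)$ and $M=6n^2$. Since $\beta/M\le C$,
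\begin{equation}\label{close}
\|w_n-v_1\|_{L^1(\tau,\tau+1/M)}\le C\tau^{-2}\big(e^{-n}+e^{-\Lambda N^3}\big)\le Ce^{(2C_1-\Lambda)N^3}.
\end{equation}

Let $I=[\ln X-N,\ln X+N]$, so that $\max I\le C_1N^3$. The exponents of $v_1$ are $\nu-2\beta$, where $\nu$ runs over the exponents of $v$, and $2\beta\le Xe^{-2N}$. If $\nu$ violates \eqref{box}, then either $|\re(\nu-2\beta)|\le Xe^{-2N}$ or $|\nu-2\beta|\ge Xe^{2N}/2$. In both cases \eqref{ell} gives $\ell_{\nu-2\beta}\le Ce^{-N}$ on $I$. For each remaining exponent we use $\int\ell_{\nu-2\beta}\,dx\le\pi^2$. Hence
\[
\frac1{|I|-1}\int_I\sum_\nu\ell_{\nu-2\beta}\,dx\le CMe^{-N}+\frac{\pi^2\Lambda N^4}{20(2N-1)}\le\frac{\Lambda N^3}{2}.
\]
Let $\varphi$ be given by Lemma \ref{Ltest} for these exponents. It belongs to $H_0^2(0,t_1)$, satisfies $|\varphi|\le1$, and annihilates $v_1$. By \eqref{close},
\begin{align*}
\|w-w_n\|_*&\ge\Big|\int w\varphi\,dt\Big|-\Big|\int(w_n-v_1)\varphi\,dt\Big|\\
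&\ge M^{-C}e^{-(2\alpha C_1+\Lambda/2)N^3}-Ce^{(2C_1-\Lambda)N^3}.
\end{align*}
Since $2\alpha C_1+\Lambda/2\le\Lambda-4C_1$, this proves \eqref{goal} for large $N$.
\end{proof}

\section{Models attaining the exponent 3/4}

The construction uses the cross terms of the quadratic cost, since the pairwise sums of a few exponents supply many interpolation nodes. The interpolation coefficients must remain small enough for the quadratic form to be made nonnegative. For a positive integer $m$, let
\[
Z_m=\{j2^i:\ j=1,\dots,7m,\ i\in\mathbb Z\}.
\]
This set is invariant under doubling and has at most $7m$ points in each interval $[X,2X)$.

\begin{lemma}\label{Lint}
Let $m,p,q$ be positive integers with $2^p\ge8m^2$ and $q\le mp$. For every $\mu>0$ there are real numbers $c_{ab}$, where $a,b\in Z_m\cap[2^{-3p}\mu,2\mu]$, such that
\[
\sum|c_{ab}|\le2^{4pq},\qquad
\sup_{t\ge0}\Big|e^{-\mu t}-\sum c_{ab}e^{-(a+b)t}\Big|\le4^{-mq}.
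\]
\end{lemma}
\begin{proof}
After scaling by a power of $2$, we have $3m\le\mu<6m$. Put $a_j=\lfloor\mu\rfloor+j$ for $|j|\le m$. Choose distinct $b_1,\dots,b_q$ among the $mp$ numbers $j2^{-i}$ with $m\le j<2m$ and $p<i\le2p$. They are multiples of $4^{-p}$ and lie in $[2^{-3p}\mu,1/(8m)]$.

Interpolate the function $\nu\mapsto e^{-\nu t}$ by a polynomial at the $r=(2m+1)q$ distinct nodes $a_j+b_l\ge2m$, and evaluate at $\nu=\mu$. Put
\[
\omega(x)=\prod_{|j|\le m}(x-j),\qquad x_l=\mu-\lfloor\mu\rfloor-b_l\in(-1,1).
\]
Then $|\omega(x_l)|\le(m!)^2$, and the interpolation error is at most
\[
\frac{t^re^{-2mt}}{r!}\prod_l|\omega(x_l)|\le(2m)^{-r}(m!)^{2q}\le4^{-mq}.
\]
The coefficient of $e^{-(a_j+b_l)t}$ equals
\[
\prod_{j'\ne j}\frac{x_l-j'}{j-j'}\;\prod_{l'\ne l}\frac{\omega(x_{l'})}{\omega(j+b_l-b_{l'})}.
\]
Since $\prod_{j'\ne j}|j-j'|=(m-j)!\,(m+j)!\ge(m!)^2$, the first product has modulus at most $(m+1)^2$. For $|\delta|\le1/(8m)$,
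\[
|\omega(j+\delta)|\ge|\delta|(1-|\delta|)^{2m}(m!)^2\ge|\delta|(m!)^2/2 .
\]
So each factor of the second product has modulus at most $2\cdot4^p$. The moduli of the coefficients add up to at most $(2m+1)q(m+1)^2(2\cdot4^p)^{q-1}\le2^{4pq}$.
\end{proof}

\begin{theorem}\label{Tup}
Under conditions (i)--(iii) with convex $d$, for large $n$,
\[
E_n\le\exp(-cn^{3/4}).
\]
This bound is achieved by real models in which $K$ is diagonal with positive entries.
\end{theorem}
\begin{proof}
Let $\mu_0$ be the lowest atom of $\rho$ and $c_0>0$ its mass. Then
\[
e^{\mu_0t}w(t)=c_0+\int e^{-\mu t}d\rho_1(\mu),
\]
where $\rho_1\ge0$ has discrete support, separated from zero. By \eqref{tail} and $\gamma\ge1/2$, there is $C_2$ with $\rho_1([\mu,\infty))\le C_2\mu^{-1/2}$ for $\mu\ge1$. Let $L$ now be a large power of $8$. We approximate $e^{\mu_0t}w$ within $C2^{-L}$, uniformly for $t\ge0$, by a sum of squares of real exponential sums that use $O(L^{4/3})$ nonnegative exponents in all.

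\emph{Low frequencies.} Split the part of $\rho_1$ below $2^{L^{1/3}}$ into $O(L^{1/3})$ pieces, each carried by an interval $[X,2X)$. Replace each piece having more than $L$ atoms by its $L$-point Gaussian quadrature. This quadrature has positive weights and is exact for polynomials of degree less than $2L$. The remainder of order $2L$ in the Taylor expansion of $\mu\mapsto e^{-\mu t}$ at $3X/2$ is at most $(Xt/2)^{2L}e^{-Xt}/(2L)!\le4^{-L}$ on the interval. Hence the total error is $O(4^{-L})$. We obtain $O(L^{4/3})$ exponentials with positive coefficients, and each of them is a square.

\emph{One block of high frequencies.} Let $i$ be a power of $2$ with $L^{1/3}\le i\le L$. Let $\sigma_i$ be a finitely supported signed measure on $[2^i,2^{2i})$ with total variation at most $(C_2+1)2^{-i/2}$. Put
\[
p=\lceil i^{1/3}\rceil,\qquad q=\lfloor i/(16p)\rfloor,\qquad m=\lceil L/q\rceil\le CLi^{-2/3}.
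\]
For large $L$ we have $q\ge1$, $3p\le i/2$ and $2^p\ge2^{L^{1/9}}\ge8m^2$. Also $q^2\le i^2/p^2\le Lp$, so $q\le mp$. Apply Lemma \ref{Lint} to each atom of $\sigma_i$. Since $4pq\le i/4$ and $mq\ge L$,
\begin{gather*}
\int e^{-\mu t}d\sigma_i=\sum c_{ab}e^{-at}e^{-bt}+O(4^{-L}),\\
\varepsilon_i:=\sum|c_{ab}|\le(C_2+1)2^{-i/4}\le1,
\end{gather*}
where $a,b\in Z_m\cap[2^{i/2},2^{2i+1}]$. To each term $|c_{ab}|+c_{ab}e^{-at}e^{-bt}$ we apply the identities
\begin{align*}
1\pm x_1x_2&=\tfrac12(x_1\pm x_2)^2+\tfrac12(1-x_1^2)+\tfrac12(1-x_2^2),\\
1-x^2&=\sum_{j=1}^l2^{-j}\big(1-x^{2^j}\big)^2+2^{-l}-2^{-l}x^{2^{l+1}},
\end{align*}
with $l=3i/2$. The result is
\begin{equation}\label{block}
\int e^{-\mu t}d\sigma_i=S_i(t)-\varepsilon_i-\int e^{-\mu t}d\tau_i+O(4^{-L}).
\end{equation}
Here $S_i$ is a sum of squares of exponential sums with exponents in $\{0\}\cup(Z_m\cap[1,2^{4i}])$. This set has at most $Cmi\le CLi^{1/3}$ points. The measure $\tau_i\ge0$ is carried by the points $2^{l+1}a$ and $2^{l+1}b$, which lie in $[2^{2i},2^{4i})$. Its mass is $2^{-l}\varepsilon_i\le2^{-i}$.

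\emph{Summation over the blocks.} For $i=L^{1/3}$, let $\sigma_i$ be the restriction of $\rho_1$ to $[2^i,2^{2i})$. Then define recursively
\[
\sigma_{2i}=\rho_1|_{[2^{2i},2^{4i})}-\tau_i .
\]
The total variation of $\sigma_{2i}$ is at most $(C_2+1)2^{-i}$, as the next step requires. Add the equalities \eqref{block} up to $i=L$. The measures $\tau_i$ with $i<L$ cancel. The measure $\tau_L$ and the part of $\rho_1$ on $[2^{2L},\infty)$ have mass $O(2^{-L})$ and are discarded. For large $L$ the constant $c_0-\sum\varepsilon_i$ is positive, so it is also a square. The number $n'$ of exponents used satisfies
\[
n'\le CL^{4/3}+C\sum_iLi^{1/3}\le C_3L^{4/3}.
\]

Denote these exponents by $a_1,\dots,a_{n'}$. After multiplication by $e^{-\mu_0t}$, the sum of squares takes the form $\sum Q_{jj'}e^{-(a_j+a_{j'}+\mu_0)t}$ with a real positive semidefinite matrix $Q$. This is the weight of the model
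\[
K=\operatorname{diag}(a_j+\mu_0/2),\qquad G=Q^{1/2},\qquad \xi_0=(1,\dots,1).
\]
It differs from $w$ by at most $C2^{-L}$, and Lemma \ref{Ldir} gives $\|u-\widehat u\|_U\le C2^{-L}$. For a given $n$, take the largest power $L$ of $8$ with $C_3L^{4/3}\le n$, and add $n-n'$ components with zero initial value.
\end{proof}

\section{Example}

Take the geometry used for the computations in \cite{KKKC}, namely $\Omega=(-3/2,3/2)^2$, $D=\{|x|<1/2\}$ and constant $k$. We choose a uniform tumor $y_0=1_D$ and the linear response $d(s)=d_0(s_m-s)$ with $d_0,s_m>0$. Conditions $(i)$--$(iii)$ hold with $\theta=1/4-|x|^2$, $g=1$ and $\kappa=0$, and $d$ is convex. By Theorem \ref{Tsym}, the least dimension of a Galerkin space that gives the optimal control with error $\eta\to0$ is
\[
\frac{1+o(1)}{6\pi^2}\,\ln^2\frac1\eta .
\]
No fixed mesh, polynomial degree or reduced basis can lower this number, and the spaces \eqref{Vn} attain it. For the parabolic profile $y_0=(1-4|x|^2)_+$, the constant $6$ becomes $8$. By Theorems \ref{Tlow} and \ref{Tup}, the least order of an arbitrary model lies, for both profiles, between two constant multiples of $\ln^{4/3}(1/\eta)$.

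The lower bounds need some hypothesis such as $(iii)$, since one equation is exact when $y_0$ is an eigenfunction of $A$. They also need a constant matrix, since one equation with the time-dependent coefficient $K(t)=-w'(t)/(2w(t))$ is always exact.

\section{Conclusion}

For a tumor with a smooth sharp margin and a convex response satisfying $(i)$--$(iii)$, the best error in the optimal therapy over constant-matrix models of order $n$ has been shown to lie between $\exp(-Cn^{3/4})$ and $\exp(-cn^{3/4})$. Over symmetric models it equals $\exp(-\pi\sqrt{(6+2\kappa)n})$ up to a power of $n$.

These statements are asymptotic. The constants in Theorems \ref{Tlow} and \ref{Tup} have not been optimized, and the models of Theorem \ref{Tup} are built from the spectral measure, with no claim about the cost of building them. It remains open whether $n^{-3/4}\ln E_n$ has a limit, and which rates hold when the reaction term is nonlinear in the tumor density.

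\begin{thebibliography}{99}

\bibitem{Schattler} Sch\"attler, H., Ledzewicz, U., 2015, \emph{Optimal Control for Mathematical Models of Cancer Therapies}, Springer.

\bibitem{Colli} Colli, P., Gomez, H., Lorenzo, G., Marinoschi, G., Reali, A., Rocca, E., 2021, Optimal control of cytotoxic and antiangiogenic therapies on prostate cancer growth, \emph{Math. Models Methods Appl. Sci.}, Vol. {\bf 31}(7), pp. 1419--1468.

\bibitem{Lassounon} Lassounon, D., Belmiloudi, A., Haddou, M., 2026, Optimal control problem with mixed control and state constraints for cancer chemotherapy and treatment optimization, arXiv:2606.21765.

\bibitem{KKKC} Kovtanyuk, A., Kuttler, C., Koshel, K., Chebotarev, A., 2024, Inverse extremal problem for an anti-tumor therapy model, arXiv:2407.08345.

\bibitem{Newman} Newman, D.J., 1964, Rational approximation to $|x|$, \emph{Michigan Math. J.}, Vol. {\bf 11}, pp. 11--14.

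\bibitem{Ganelius} Ganelius, T., 1979, Rational approximation to $x^\alpha$ on $[0,1]$, \emph{Anal. Math.}, Vol. {\bf 5}, pp. 19--33.

\bibitem{TNW} Trefethen, L.N., Nakatsukasa, Y., Weideman, J.A.C., 2021, Exponential node clustering at singularities for rational approximation, quadrature, and PDEs, \emph{Numer. Math.}, Vol. {\bf 147}, pp. 227--254.

\bibitem{Andersson} Andersson, J.-E., 1980, Optimal quadrature of $H^p$ functions, \emph{Math. Z.}, Vol. {\bf 172}, pp. 55--62.

\bibitem{BH} Braess, D., Hackbusch, W., 2005, Approximation of $1/x$ by exponential sums in $[1,\infty)$, \emph{IMA J. Numer. Anal.}, Vol. {\bf 25}, pp. 685--697.

\bibitem{BM} Beylkin, G., Monz\'on, L., 2005, On approximation of functions by exponential sums, \emph{Appl. Comput. Harmon. Anal.}, Vol. {\bf 19}, pp. 17--48.

\bibitem{GK} Grubi\v si\'c, L., Kressner, D., 2014, On the eigenvalue decay of solutions to operator Lyapunov equations, \emph{Systems Control Lett.}, Vol. {\bf 73}, pp. 42--47.

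\bibitem{DKZ} Druskin, V., Knizhnerman, L., Zaslavsky, M., 2009, Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts, \emph{SIAM J. Sci. Comput.}, Vol. {\bf 31}, pp. 3760--3780.

\bibitem{BGP} Benner, P., Goyal, P., Pontes Duff, I., 2022, Gramians, energy functionals, and balanced truncation for linear dynamical systems with quadratic outputs, \emph{IEEE Trans. Automat. Control}, Vol. {\bf 67}(2), pp. 886--893.

\bibitem{Erdelyi} Erd\'elyi, A., 1956, \emph{Asymptotic Expansions}, Dover.

\bibitem{Turan} Tur\'an, P., 1984, \emph{On a New Method of Analysis and Its Applications}, Wiley.

\end{thebibliography}

\end{document}
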